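# Mutual Contamination Models with Arbitrary Gaussian Base Distributions Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mutual contamination model, data come from several mixtures that share their components and differ in their unknown weights. Full rank of the mixing matrix is a standard condition for identifying such a model. We show that, for Gaussian components, a quantitative rank condition also makes the model computationally tractable. For $L$ Gaussians on $\mathbb R^d$ with arbitrary means and nonsingular covariances, we learn every mixture to total variation error $\epsilon$ in time polynomial in $d$, $L$, $1/\epsilon$, and the size and conditioning of the mixing matrix. No separation is assumed, and the running time does not depend on the means or covariances. The same holds for mixed membership models observed through documents of two words. We also recover the base distributions under a quantitative form of joint irreducibility, or when each has a small constant posterior error. Given only a single mixture, no statistical query algorithm achieves these guarantees.

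## 1 Introduction

Let $P_1,\dots,P_L$ be unknown *base distributions*. We consider two ways of observing them.

**(I) Mutual contamination.** For each $i\in[M]$, the learner can sample from
$$\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,$$
where the row-stochastic *mixing matrix* $\Pi=(\pi_{i,j})$ is unknown.

**(II) Two-word documents.** Each observation is a pair $(X,X')$. A hidden probability vector $\pi$ is drawn afresh from an unknown prior, and $X,X'$ are then drawn independently from $\sum_j\pi_jP_j$.

Model (I) describes classification with noisy or partial labels. Model (II) describes topic modeling with short documents. To treat them together, in model (I) let $\pi$ be a uniformly random row of $\Pi$. In both models put
$$w=\mathbb E\pi,\qquad \Gamma=\mathbb E\pi\pi^T,\qquad \bar P=\sum_jw_jP_j .$$

Katz-Samuels and Scott (2016) showed that model (I) can be *demixed* on any sample space: the $P_j$ can be recovered up to a permutation if they are jointly irreducible and $\Pi$ has full column rank. One of their aims was to extend provable topic modeling from finite vocabularies to word vectors in $\mathbb R^d$. For finite vocabularies, the guarantees in question are polynomial-time algorithms (Arora et al., 2012). The estimators for general spaces optimize over a VC class and have no such running time bound.

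The standard model of a topic on $\mathbb R^d$ is a Gaussian with its own covariance (Das et al., 2015). Throughout this paper,
$$P_j=\mathcal N(\mu_j,\Sigma_j),\qquad \Sigma_j\succ0 .$$
The two obvious algorithms are slow. Learning each $\tilde P_i$ separately meets a statistical query lower bound of $d^{\Omega(L)}$. Searching over linear combinations of the $\tilde P_i$ takes time exponential in $L$.

Suppose that $\Gamma\succeq\sigma^2I$. Our results are the following.

- (i) In both models, the density of the observations can be learned in time polynomial in $d$, $L$, $1/\sigma$, $1/\epsilon$ and, in model (I), $M$. Nothing further is assumed about the Gaussians (Theorem 1).
- (ii) Under either of two irreducibility conditions, the base distributions can be recovered in polynomial time (Theorem 2). With partial labels they are recovered in the correct order (Corollary 1).
- (iii) Recovery requires some condition on the base distributions, even with unlimited computation (Proposition 1).

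### 1.1 Notation

Lowercase letters denote densities, and $\mathbf p=(p_1,\dots,p_L)^T$. The posterior probability of component $j$ is $\eta_j=w_jp_j/\bar p$. The *overlap* of $p$ and $q$ is $\int\min(p,q)$. We write $P(f)=\int f\,dP$, $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $\mathbf e_j$ for a standard basis vector. The constants in $C$ and $O(\cdot)$ are absolute, and $\epsilon\in(0,1/2)$.

Time is counted in operations on real numbers, including exponentials, eigendecompositions, and uniform and Gaussian draws. An *evaluator* is a function given by a polynomial-time procedure.

## 2 Related Work

### 2.1 Demixing and Topic Models

Katz-Samuels et al. (2019) develop the identifiability and consistency theory of model (I) further, and name Gaussian topic models as an application. Lee et al. (2013) use several mixtures to reduce dimension and to cluster components with disjoint supports. Roberts et al. (2022) factor the posterior probability of the sample index, assuming that this posterior can be learned. Theorem 1 shows that it can be learned in the Gaussian case. Fan et al. (2026) obtain optimal rates for smooth densities, and Nguyen and Ho (2026) obtain rates for a fixed number of identity-covariance Gaussian topics. None of these works gives a polynomial running time for a growing number of general Gaussians.

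### 2.2 Gaussian Mixtures

A single Gaussian mixture is learnable in polynomial time for fixed $L$ (Moitra and Valiant, 2010; Bakshi et al., 2022). For general covariances, Chen and Kalavasis (2026) achieve time $d^{\mathrm{poly}(1/w_{\min})\log(1/\epsilon)}$. Do and Dao (2026) achieve time polynomial in both $d$ and $L$ when all components share one spherical covariance. We obtain a fully polynomial bound for arbitrary covariances by using the additional information in models (I) and (II).

### 2.3 Sources of the Techniques

We observe a point through gradually decreasing noise, as in stochastic localization (Eldan, 2013) and diffusion-based mixture learning (Chen et al., 2024; Gatmiry et al., 2024). We write the Bayes filter in observable coordinates, following Hsu et al. (2012). Golowich et al. (2025) prevent errors from compounding by solving for an entire trajectory at once, in a model with logit queries. Algorithm 1 does this from ordinary samples, using reweighted least squares (Mohan and Fazel, 2012) and a determinant potential (Dani et al., 2008).

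Algorithm 2 is related to recursive preconditioning (Kamath et al., 2019). Chen and Kalavasis (2026) also construct crude approximations to the components before fitting a density.

## 3 Necessary Conditions

Some condition on $\Gamma$ is needed for efficient learning. If $\pi$ is constant, both models reduce to a single mixture. Density estimation then has statistical query complexity $d^{\Omega(L)}$ when $d$ is polynomially larger than $L$ (Diakonikolas et al., 2017). It is also hard under lattice assumptions (Gupte et al., 2022). No polynomial statistical query algorithm exists even for well-separated components with nearly equal weights (Diakonikolas et al., 2023).

Demixing also needs a condition on the base distributions. The following example adapts the moment-counting idea of Regev and Vijayaraghavan (2017).

**Proposition 1.** *For every $K$ there is $c>0$ such that, for infinitely many $L$, there are two instances of model (I) with $M=L$, identity covariances and $\Gamma\succeq L^{-10}I$ that have the following properties. Their sets of base distributions differ. Any two distinct Gaussians that occur have overlap at most $L^{-c}$. Nevertheless, $\|\tilde p_i-\tilde p_i'\|_1\le L^{-K}$ for all $i$.*

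Thus a rank condition and vanishing pairwise overlap do not give polynomial sample complexity for demixing. All full proofs are in the Appendix.

## 4 Sufficient Conditions

Density estimation uses only a quantitative version of full rank, with $\sigma$ known to the learner.

**(B)** $\Gamma\succeq\sigma^2I$.

This implies $w_j\ge\Gamma_{jj}\ge\sigma^2$ and $L\le\sigma^{-2}$, so polynomials in $1/\sigma$ absorb factors of $L$. Three examples are:

- Label noise with $M=L$ and $\pi_{i,i}\ge0.6$ satisfies (B) with $\sigma=1/(5L)$.
- A Dirichlet prior with parameters $a_j$ summing to $a_0$ satisfies it with $\sigma^2=\min_ja_j/(a_0^2+a_0)$.
- Single-topic documents satisfy it with $\sigma^2=w_{\min}$.

For demixing we add either of the following.

**(A1)** For each $j$ there is a set $C_j$ with $P_j(C_j)\ge\alpha$ and $\sum_{k\ne j}P_k(C_j)\le\beta P_j(C_j)$.

**(A2)** For each $j$, $P_j(\eta_j)\ge1-c_0$, where $c_0>0$ is a sufficiently small absolute constant.

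Condition (A1) quantifies joint irreducibility. It allows the components to overlap heavily outside the sets $C_j$. Condition (A2) says that the true posterior usually identifies the source of a point. It holds, for instance, when all pairwise overlaps are at most $c_0w_{\min}/2$.

In the partial label model the learner also knows $\mathbf S=(\mathbf 1_{\{\pi_{i,j}>0\}})$. There we use the condition of Katz-Samuels and Scott (2016).

**(C)** The columns of $\mathbf S$ are distinct.

We assume (B) from now on.

## 5 Population Case

In this section the learner can obtain approximate population expectations.

### 5.1 Background

Call $A=(a_1,\dots,a_L)\in\mathbb R^{(1+m)\times L}$ *admissible* if its row $0$ is $w^T$ and its remaining block $A'$ satisfies $A'^TA'=\Gamma$. In model (I) we take $A'=\Pi/\sqrt M$. Since $\|a_j\|^2=w_j^2+\Gamma_{jj}\le2w_j$, every admissible matrix satisfies
$$\|A\|\le\sqrt2,\qquad A^+A=I,\qquad\|A^+\|\le1/\sigma,\qquad\|a_j\|\le(\sqrt2/\sigma)w_j.\tag{1}$$
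Our target is the vector-valued density $F=A\mathbf p$, whose coordinate $0$ is $\bar p$.

A *query* is a randomized evaluator $f$ with $\sup_x\mathbb Ef(x)^2\le1$. An *answer with tolerance $\xi$* is a vector within $\xi$ of $\int\mathbb Ef(x)\,F(x)\,dx$. After rescaling, any polynomial second moment bound is allowed. Queries can also simulate an affine change of coordinates or the addition of Gaussian noise.

### 5.2 The Complete Algorithm

The basic step solves an abstract problem. An unknown function $y(\omega)\in\mathbb R^D$ of a random variable $\omega$ lies in a *known* affine space $\mathcal A(\omega)$. It also lies near a fixed but *unknown* linear subspace $\mathcal U$. We can estimate its correlations with functions of our choice. We want a function with the same two properties.

**Algorithm 1: Complete($\zeta$)**

1. Set $\Lambda\leftarrow\zeta^2I$.
2. Let $\hat y(\omega)$ minimize $\|\Lambda^{-1/2}y'\|$ over $y'\in\mathcal A(\omega)$. Let $g(\omega)$ be the unit vector along $\Lambda^{-1/2}\hat y(\omega)$, or $0$ if that vector vanishes.
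3. Obtain $V$ with $\|V-\mathbb E[yg^T]\|_F\le\zeta$.
4. If $\|\Lambda^{-1/2}V\|_F\le1$, return the function $\hat y$. Otherwise set $\Lambda\leftarrow\Lambda+VV^T$ and go to step 2.

**Lemma 1.** *Suppose that $\mathbb E\|y\|\le K$ and $\mathbb E\,\mathrm{dist}(y,\mathcal U)\le\zeta\le K/2$. Then Complete stops within $O(D\log(DK/\zeta))$ iterations, and*
$$\mathbb E\,\mathrm{dist}(\hat y,\mathcal U)\le C\zeta D\sqrt{\log(DK/\zeta)}.$$

### 5.3 The LocalFit Algorithm

**Proposition 2.** *Suppose that $\Sigma_j\succeq\rho^2I$ for all $j$, where $\rho\le1$. There is a query algorithm LocalFit, deterministic given its answers, whose time and inverse tolerance are polynomial in $d,m,1/\sigma,1/\rho,1/\epsilon$. It returns a randomized evaluator $\hat F$ such that*
$$\mathbb E\int_{\|x\|\le3}\|\hat F(x)-A\mathbf p(x)\|\,dx\le\epsilon$$
*for every admissible $A$ consistent with the answers.*

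*Sketch.* We reveal a point through many weak Gaussian observations. Each observation multiplies the vector of component likelihoods by a diagonal matrix that is nearly a polynomial of constant degree in the data. Since $A$ has a left inverse, a linear recursion also holds in observable coordinates. The entire trajectory therefore lies near an unknown subspace, and Complete finds a trajectory near the same subspace. Products of the true update matrices are likelihood ratios of mean one, so errors are amplified only polynomially. The resulting filter lets us simulate one more observation, and we repeat.

## 6 Estimation

We first answer queries from samples.

**Lemma 2.** *In either model, $q$ adaptive queries can be answered in time polynomial in $q$, their evaluation time, $m$, $1/\xi$ and $1/\epsilon$, with the following guarantee. With probability at least $1-\epsilon$, one admissible $A$ makes all answers correct to tolerance $\xi$. In model (I), $A'=\Pi/\sqrt M$. In model (II), $A$ may depend on the run, and $m$ may be any integer at least $C\sigma^{-2}\log(2/(\sigma\xi))$.*

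The requirement on $m$ is logarithmic in $1/\xi$, so it is compatible with the tolerance that LocalFit needs.

LocalFit has only polynomial resolution, whereas the $\Sigma_j$ may have unrelated shapes and scales. We therefore find suitable coordinates for each component. Write an ellipsoid as $\mathcal E=\{x:(x-c)^TE^{-1}(x-c)\le1\}$, and set
$$N=\lceil Cd/(\sigma^6\epsilon)\rceil,\qquad\delta=N^{-7}.$$
Lemma 4 in the Appendix uses LocalFit to construct a matrix $H_{\mathcal E}(x)\succeq0$. This matrix is large in the directions where the component that generated $x$ is much thinner than $\mathcal E$. The thresholds $K_1,K_2=N^{O(1)}$ below are also specified in the Appendix.

**Algorithm 2: FindEllipsoids**

Start with an empty list and repeat $\lfloor\sigma^{-2}\rfloor+1$ times:

1. Draw $N$ centers and $N$ further points from $\bar P$.
2. For each center $x$, compute $H(x)=\sum_{\mathcal E\text{ in the list}}H_{\mathcal E}(x)$. Keep the further points $X'$ with $(X'-x)^TH(x)(X'-x)\le K_1$.
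3. Form the ellipsoid centered at $x$ with $E=K_2\sum_{X'\text{ kept}}(X'-x)(X'-x)^T$.
4. Replace the list by those new ellipsoids for which $E$ is nonsingular.

**Proposition 3.** *FindEllipsoids runs in polynomial time. With probability at least $1-\epsilon/2$, its output contains, for each $j$, an ellipsoid $\mathcal E_j$ with $P_j(\mathcal E_j)\ge1-\delta$ and $E_j\preceq N^{O(1)}\Sigma_j$.*

Combining local fits on these ellipsoids gives our main result. In the next two theorems, the dependence on $M$ applies only to model (I).

**Theorem 1.** *Let $P_1,\dots,P_L$ be arbitrary nonsingular Gaussians, and assume (B). There is an algorithm that uses $\mathrm{poly}(d,M,1/\sigma,1/\epsilon)$ samples and time and, with probability at least $1-\epsilon$, returns an evaluator $\hat F$ with*
$$\int\|\hat F-A\mathbf p\|\le\epsilon$$
*for an admissible $A$. Within the same bounds one obtains:*

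- *in model (I), an estimate of every $\tilde p_i$ with $L^1$ error at most $\epsilon$;*
- *in model (II), an estimate of the joint density of a document with $L^1$ error at most $\epsilon$.*

**Theorem 2.** *Assume (B) and one of the following:*

- *(A1) with $\beta\le(\sigma\epsilon)^C$, where $\alpha$ and $L$ are known;*
- *(A2).*

*There is an algorithm that, with probability at least $1-\epsilon$, returns Gaussians $\hat P_1,\dots,\hat P_L$ with $\mathrm{TV}(\hat P_j,P_j)\le\epsilon$ after a permutation. It also estimates $\Pi$ in model (I), or $\Gamma$ in model (II), to entrywise error $\epsilon$. Its sample size and time are polynomial in $d,M,1/\sigma,1/\epsilon$ and, under (A1), in $1/\alpha$.*

**Corollary 1.** *In model (I), suppose also that $\mathbf S$ is known and satisfies (C), and that the nonzero entries of $\Pi$ exceed $2\epsilon$. Then the conclusion of Theorem 2 holds without a permutation.*

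*Proof.* Threshold $\hat\Pi$ at $\epsilon$ and match its columns with those of $\mathbf S$. ∎

## 7 Discussion

For Gaussian base distributions, a quantitative form of the rank condition used for identifiability is enough for efficient learning. In particular, one additional word per document takes density estimation from superpolynomial statistical query complexity to polynomial time.

The exponents in our bounds are very large, and we do not analyze bit complexity. The estimate in Theorem 1 is an evaluator and need not be a Gaussian mixture. We do not know whether quantitative linear independence of the $P_j$ can replace (A1) and (A2) in Theorem 2.

## 8 Appendix

### 8.1 Proof of Proposition 1

Fix a large integer $r$ and let $d\to\infty$. By a volume argument, the ball of radius $\sqrt d$ contains $L+1=r^d$ points $\mu_0,\dots,\mu_L$ at mutual distances at least $\sqrt d/r$. The Gaussians $P_j=\mathcal N(\mu_j,I)$ have overlaps at most $e^{-d/(8r^2)}\le L^{-c}$, where $c=1/(8r^2\log r)$.

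Let $t=\lfloor rd/6\rfloor$. There are $\binom{d+t}{d}\le(e(1+r/6))^d<r^d$ monomials of degree at most $t$. Hence some $z\ne0$ satisfies $\sum_jz_j\mu_j^{\otimes i}=0$ for $0\le i\le t$. In particular $\sum_jz_j=0$. After scaling and relabeling, $z_0=1=\|z\|_\infty$ and $z_1\le-1/L$. Cauchy–Schwarz and the Hermite expansion give
$$\Big\|\sum_jz_jp_j\Big\|_1^2\le\sum_{i>t}\frac{\|\sum_jz_j\mu_j^{\otimes i}\|^2}{i!}\le r^{2d}\sum_{i>t}(ed/i)^i\le r^{2d}2^{-t}\le L^{-2K}$$
when $r$ is large in terms of $K$.

The first instance is
$$\tilde P_i=L^{-3}P_i+\frac{1-L^{-3}}{L-1}\sum_{j=2}^LP_j,\qquad i\in[L].$$
For the second, substitute $(P_0+\sum_{j\ge2}z_jP_j)/|z_1|$ for $P_1$. The weights of $P_2,\dots,P_L$ change by at most $L^{-2}$, so the rows remain probability vectors. Each density changes by at most $L^{-K}$ in $L^1$. Finally, $\|\Pi^{-1}\|\le3L^3$, and the inverse of the substitution has norm at most $2\sqrt L$. Both instances thus have $\Gamma\succeq L^{-10}I$. ∎

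### 8.2 Proof of Lemma 1

An update multiplies $\det\Lambda$ by at least $1+\|\Lambda^{-1/2}V\|_F^2\ge2$. Also $\|V\|_F\le2K$. After $k$ updates we therefore have $2^k\le(1+4kK^2/\zeta^2)^D$, so $k=O(D\log(DK/\zeta))$.

Both $y$ and $\hat y$ belong to $\mathcal A(\omega)$, so minimality gives $\hat y^T\Lambda^{-1}(y-\hat y)=0$. Equivalently, $g^T\Lambda^{-1/2}y=\|\Lambda^{-1/2}\hat y\|$. Since $\|\Lambda^{-1/2}\|\le1/\zeta$, at termination
$$\mathbb E\|\Lambda^{-1/2}\hat y\|=\mathrm{tr}\big(\Lambda^{-1/2}\mathbb E[yg^T]\big)\le\sqrt D\,\big(\|\Lambda^{-1/2}V\|_F+1\big)\le2\sqrt D.$$
Let $\mathsf P$ be the projection onto $\mathcal U^\perp$. Every $V$ has $\|\mathsf PV\|_F\le2\zeta$, so $\|\mathsf P\Lambda\mathsf P\|\le(1+4k)\zeta^2$. It follows that $\mathbb E\|\mathsf P\hat y\|\le2\zeta\sqrt{D(1+4k)}$. ∎

### 8.3 Proof of Proposition 2

Let $B=C_0dm/(\sigma\rho\epsilon)$ and $T=B^4$. We use $n$ steps of length $h=T/n$. Exponents in bounds of the form $B^{O(1)}$ will not depend on $n$. We take $n$ to be a sufficiently large fixed power of $B$, and choose the constant $C_0$ last.

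**Step 1: Localization.** Let $\chi(x)=e^{-\|x\|^2/2}$. Completing the square gives $\chi p_j=\kappa_jq_j$, where $Q_j=\mathcal N(\mu_j',\Sigma_j')$ and
$$\Sigma_j'=(I+\Sigma_j^{-1})^{-1},\qquad\mu_j'=(I+\Sigma_j)^{-1}\mu_j,\qquad\kappa_j\le e^{-\|\mu_j'\|^2/2}.$$
In particular, $(\rho^2/2)I\preceq\Sigma_j'\preceq I$.

Every query below either ignores $x$ or has the form $\chi(x)f(x)$ with $\mathbb Ef(x)^2\le B^{O(1)}(1+\|x\|)^{O(1)}$. Component $j$ contributes at most $B^{O(1)}P_j(\sqrt\chi)\le B^{O(1)}\sqrt{\kappa_j}$ to a query of the second kind. If $\|\mu_j'\|>B$, this is exponentially small and is absorbed into the tolerance. For such $j$ we set $\kappa_j=0$ and $Q_j=\mathcal N(0,I)$, which also changes $\chi F$ by an exponentially small amount in $L^1$.

Estimate $\kappa=\sum_jw_j\kappa_j$ to within $1/B$. If the estimate is at most $2/B$, return $\hat F=0$, which is accurate by (1). Otherwise $\kappa\ge1/B$, and we put $\bar Q=\sum_jw_j\kappa_jQ_j/\kappa$.

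**Step 2: An approximate linear recursion.** Given $X$, let $S_r=\sqrt hX+G_r$ for independent standard Gaussians $G_r$, and put $\theta_r=\sqrt h\sum_{i\le r}S_i$. We also write $Q_j$ and $\bar Q$ for the path laws obtained when $X$ has those distributions. Let $\gamma$ be the path law when $X=0$. On the first $r$ steps, $Q_j$ has density
$$Z_{j,r}=\int e^{\langle\theta_r,x\rangle-rh\|x\|^2/2}q_j(x)\,dx$$
with respect to $\gamma$.

Under $Q_j$, the posterior of $X$ after $r$ steps is Gaussian. Its covariance $C_{j,r}\preceq I$ is deterministic, and its mean is
$$\mu_{j,r}=(I+rh\Sigma_j')^{-1}(\mu_j'+\Sigma_j'\theta_r).$$
Thus $S_r$ has conditional law $\mathcal N(\sqrt h\mu_{j,r-1},I+hC_{j,r-1})$. Consequently $\Delta_{j,r}=\log(Z_{j,r}/Z_{j,r-1})$ is a quadratic polynomial in $(\theta_{r-1},S_r)$ whose coefficients are bounded by $B^{O(1)}/\sqrt n$.

Suppose that a *reference process* $\nu$ has been constructed for $t\le n$ steps. Its transitions are $S_{r+1}\sim\mathcal N(\sqrt h\,u_r,I)$, where $u_r$ is a known function of $S_1,\dots,S_r$ and $\|u_r\|\le B^6$. Its density $\ell_r$ with respect to $\gamma$ on the first $r$ steps is then explicit. Define
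$$R_{j,r}=Z_{j,r}/\ell_r,\qquad v_r=\sum_ja_j\kappa_jR_{j,r},\qquad z_t=\sum_jw_j\kappa_jR_{j,t}\mu_{j,t}.$$
Each $R_{j,r}$ is a positive martingale under $\nu$.

Let $\tau(s)=\sum_{i=0}^{15}s^i/i!$. We have $|e^s-\tau(s)|\le s^{16}(1+e^s)$ for all $s$, and $0<\tau(s)\le e^s$ for $s>-1$. Let $\phi_r$ be the vector of all monomials of degree at most $30$ in $(\theta_{r-1},S_r)$, multiplied by $\ell_{r-1}/\ell_r$. There are matrices $W_r$ and $W_*$ of norm $B^{O(1)}$, independent of the path, such that
$$W_r(\phi_r\otimes v)=A\,\mathrm{diag}_j\big(\tau(\Delta_{j,r})\ell_{r-1}/\ell_r\big)A^+v,\qquad z_t=W_*\big((1,\theta_t)\otimes v_t\big).$$
Under $\nu$ and under each $Q_j$, all moments of fixed order of $\theta_{r-1}$ and $S_r$ are $B^{O(1)}$. This remains true if $S_r$ is replaced by a standard Gaussian. Hence
$$\mathbb E_\nu\|v_r-W_r(\phi_r\otimes v_{r-1})\|\le\sqrt2\sum_j\mathbb E_\gamma\big[(Z_{j,r-1}+Z_{j,r})\Delta_{j,r}^{16}\big]\le B^{O(1)}n^{-8}.\tag{2}$$

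**Step 3: Learning the filter.** We construct functions $\hat v_t,\hat z_t$ of the path such that
$$\nu\Big(\|\hat v_t-v_t\|+\|\hat z_t-z_t\|>B^{O(1)}/n\Big)\le B^{O(1)}/n.\tag{3}$$
Apply Lemma 1 with $\omega=(S_1,\dots,S_t)\sim\nu$ and
$$y=\Big(1;\ (v_r)_{r=0}^t;\ (\phi_r\otimes v_{r-1})_{r=1}^t;\ (1,\theta_t)\otimes v_t;\ z_t\Big).$$
The known space $\mathcal A(\omega)$ consists of all vectors of this form, with $v_0,\dots,v_t,z_t$ arbitrary. The unknown subspace $\mathcal U$ is defined by three kinds of linear relations between blocks:

- the block $v_0$ equals $\sum_ja_j\kappa_j$ times the first coordinate;
- each block $v_r$, $r\ge1$, equals $W_r$ applied to the block $\phi_r\otimes v_{r-1}$;
- the last block equals $W_*$ applied to the preceding block.

For any vector, the norm of its residuals in these relations lies between its distance to $\mathcal U$ and $B^{O(1)}$ times that distance. We have $D\le B^{O(1)}n$ and $\mathbb E\|y\|\le B^{O(1)}n$. By (2), we may take $\zeta=B^{O(1)}n^{-7}$.

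Queries supply the required correlations. For a function $\psi$ of the path, define $f(x)$ as follows. Generate the first $r$ steps from $X=x$, continue with the transitions of $\nu$, and return $\psi(\omega)$. By change of measure, the query $\chi f$ has value $\mathbb E_\nu[\psi v_r]$. Taking $\psi$ to be a coordinate of $g$, possibly multiplied by a coordinate of $\phi_{r+1}$ or $\theta_t$, handles all blocks involving the $v_r$.

For the block $z_t$, take $r=t$, multiply the query by a coordinate of $x$, and read coordinate $0$ of the answer. For the constant block, use a query that ignores $x$. The second moment bound required in Step 1 holds because $h\|u_r\|^2\le1$.

By Lemma 1, $\mathbb E\,\mathrm{dist}(\hat y,\mathcal U)\le B^{O(1)}n^{-6}\sqrt{\log n}$. There are at most $n+2$ relations. So the sum of the norms of all residuals of $\hat y$ and $y$ has expectation at most $B^{O(1)}n^{-5}$. By Markov's inequality and a union bound, the following hold except with probability $B^{O(1)}/n$:

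- this sum is at most $B^{O(1)}n^{-4}$;
- $|\Delta_{j,r}|<1$ and $R_{j,t}/R_{j,r}\le n^2$ for all $j$ and all $r\le t$;
- $\|\theta_t\|\le n$.

Subtract the recursions for $\hat y$ and $y$. Since $A^+A=I$, a residual at step $r<t$ reaches step $t$ multiplied by
$$A\,\mathrm{diag}_j\Big(\prod_{i=r+1}^t\tau(\Delta_{j,i})\ell_{i-1}/\ell_i\Big)A^+.$$
The $j$th diagonal entry lies in $(0,R_{j,t}/R_{j,r}]$. Therefore $\|\hat v_t-v_t\|\le B^{O(1)}n^{-2}$. The last relation then gives $\|\hat z_t-z_t\|\le B^{O(1)}/n$, which proves (3).

**Step 4: Extending the reference process.** Let $u_t$ be the projection of $\hat z_t/\hat v_{t,0}$ onto the ball of radius $B^6$, or $0$ if the denominator vanishes. This defines the next transition, and we return to Step 2. Evaluating all drifts along one path requires at most $n$ least squares problems, so the construction takes polynomial time.

We show that $\nu$ is close to $\bar Q$. Their likelihood ratio is $R_t=v_{t,0}/\kappa$, and the posterior mean under $\bar Q$ is $\bar\mu_t=z_t/v_{t,0}$. Let $I_t$ be the indicator of $R_t\in[1/2,2]$.

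When $I_t=1$ and the event in (3) does not occur,
$$\|\hat z_t/\hat v_{t,0}-\bar\mu_t\|\le B^{O(1)}(1+\|\bar\mu_t\|)/n.$$
The rest of $\{I_t=1\}$ has $\bar Q$-probability at most $B^{O(1)}/n$. Projecting $\bar\mu_t$ onto the ball changes it by at most $\mathbb E_{\bar Q}\|X\|^4/B^{12}\le CB^{-8}$ in mean square. Thus
$$\mathbb E_{\bar Q}\big[I_t\|u_t-\bar\mu_t\|^2\big]\le CB^{-8}+B^{O(1)}/n.$$

Let $X,X'$ be independent draws from the posterior under $\bar Q$. A Gaussian integral gives
$$\mathbb E_\nu\big[(R_{t+1}/R_t-1)^2\mid S_{\le t}\big]=\mathbb E\,e^{h\langle X-u_t,X'-u_t\rangle}-1=h\|\bar\mu_t-u_t\|^2+\mathrm{rem}_t.$$
Use $0\le e^s-1-s\le s^2e^{|s|}$ and the fact that $X,X'$ each have marginal law $\bar Q$. For $n$ large this gives $\mathbb E_{\bar Q}\mathrm{rem}_t\le B^{O(1)}/n^2$.

Stop $R_t$ when it first leaves $[1/2,2]$, or at time $n$. Orthogonality of martingale increments gives
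$$\mathbb E_\nu(R_{\rm stop}-1)^2\le2\sum_{t<n}\mathbb E_{\bar Q}\big[I_t\,(h\|\bar\mu_t-u_t\|^2+\mathrm{rem}_t)\big]\le CB^{-4}.$$
The exit probability is therefore $O(B^{-4})$, and
$$\mathbb E_\nu|R_n-1|=2\,\mathbb E_\nu(1-R_n)_+\le CB^{-2}.\tag{4}$$

**Step 5: The evaluator.** Run Step 3 with $t=n$, and project $\hat v_n$ onto the ball of radius $\sqrt2/\sigma$. By (1), $\|v_n\|\le(\sqrt2/\sigma)R_n$. So (3) and (4) give $\mathbb E_\nu\|\hat v_n-v_n\|\le C/B$.

Given $x$, draw the path $S_r=\sqrt h\,x+G_r-\frac1n\sum_iG_i$, which has $\theta_n=Tx$. Let $\varphi$ be the density of $\mathcal N(0,I/T)$, and return
$$\hat F(x)=\chi(x)^{-1}\varphi(x)\,\ell_n\hat v_n .$$
If $x$ has density $\varphi$, this path has law $\gamma$. Also $\varphi(x)Z_{j,n}=(q_j*\varphi)(x)$. Hence
$$\mathbb E\int\Big\|\chi\hat F-\sum_ja_j\kappa_j(q_j*\varphi)\Big\|=\mathbb E_\nu\|\hat v_n-v_n\|\le C/B.$$
Pinsker's inequality gives $\|q_j*\varphi-q_j\|_1\le C\sqrt d/(\rho^2T)$. Since $\chi\ge e^{-9/2}$ on the ball of radius $3$, the proposition follows. ∎

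### 8.4 Proof of Lemma 2

In model (I), use sample means and Chebyshev's inequality. The same method gives coordinate $0$ in model (II).

For the other coordinates in model (II), associate with a query $f$ the vector $z=\Gamma^{1/2}(P_j(\mathbb Ef))_j$, which has norm at most $1$. For two queries evaluated with independent randomness,
$$\langle z,z'\rangle=\mathbb E[f(X)f'(X')].$$
The product has second moment at most $1$, so fresh documents give these inner products to any inverse polynomial accuracy.

Put $s=(\xi/14)^2$. Maintain a list of *stored* queries, whose vectors are the columns of $Z$. For a new query $z$, estimate the Gram matrix $G$ of $(Z,z)$ to operator error $s$, reusing the earlier estimates for $Z^TZ$. Add $2sI$ and take the upper triangular Cholesky factor $\tilde U$. Then
$$G+sI\preceq\tilde U^T\tilde U\preceq G+3sI.$$
The leading block of $\tilde U$ is the previous factor $U$. The square of its last diagonal entry is $\lambda=\min_a\|\tilde U(-a,1)\|^2$. We pad all vectors with zeros to length $m$.

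If $\lambda\le6s$, answer with $Ua$ for the minimizing $a$. In this case $\|z-Za\|^2+s\|a\|^2\le5s$.

If $\lambda>6s$, store the query and answer with the last column of $\tilde U$. In this case
$$6s<\min_a\big(\|z-Za\|^2+3s(1+\|a\|^2)\big)=3s\big(1+z^T(3sI+ZZ^T)^{-1}z\big),$$
so $\det(3sI+ZZ^T)$ at least doubles. The number $k$ of stored queries therefore satisfies $2^k\le(1+k/(3s))^L$, which gives $k\le m$.

At the end, $\|U^TU-Z^TZ\|\le3s$, so the square roots of these matrices differ by at most $\sqrt{3s}$. Polar decomposition gives an isometry $O:\mathbb R^L\to\mathbb R^m$ with $\|U-OZ\|\le\sqrt{3s}$. Every answer is then within $\sqrt{15s}+\sqrt{5s}\le\xi/2$ of the corresponding $Oz$. Take $A'=O\Gamma^{1/2}$. ∎

### 8.5 Finding the Ellipsoids

#### 8.5.1 Lemmas

**Lemma 3.** *Each of the following holds with probability $1-O(d\delta)$.*

1. *For a Gaussian vector $Y\in\mathbb R^d$ with any mean, $(\delta^2/d)\,\mathbb E\|Y\|^2\le\|Y\|^2\le\mathbb E\|Y\|^2/\delta$.*
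2. *For independent $Y_1,\dots,Y_d\sim\mathcal N(a,\Sigma)$, $\sum_iY_iY_i^T\succeq(\delta^2/d)\Sigma$.*
3. *If $X\sim\mathcal N(\mu,\Sigma)$ has density $p$ and $p'$ is any Gaussian density, then $\|\Sigma^{1/2}\nabla p'(X)\|\le(d/\delta^2)\,p(X)$.*

*Proof.* (1) The upper bound is Markov's inequality. For the lower bound, take a coordinate $Y_a$ with $\mathbb EY_a^2\ge\mathbb E\|Y\|^2/d$. A real Gaussian satisfies $\Pr(Y_a^2\le\delta^2\mathbb EY_a^2)\le C\delta$.

(2) Assume $\Sigma=I$. Each $Y_i$ is at distance at least $\delta$ from the span of the others, except with probability $\delta$. The inverse of $(Y_1,\dots,Y_d)$ then has squared Frobenius norm at most $d/\delta^2$.

(3) Assume $p$ is standard, and let $p'$ have parameters $\mu',\Sigma'$. Put $\lambda=\|\Sigma'^{-1/2}\|$ and $r(x)=\|\Sigma'^{-1/2}(x-\mu')\|$. The set $\{r\le\delta\lambda\}$ lies in a slab of half-width $\delta$, so its $p$-probability is at most $\delta$. Since $\|\nabla p'\|\le\lambda rp'$,
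$$\mathbb E_p\big[\mathbf 1_{\{r>\delta\lambda\}}\|\nabla p'\|/p\big]\le\delta^{-1}\int r^2p'=d/\delta.$$
Apply Markov's inequality. ∎

Write $\lambda_j(\mathcal E)=\lambda_{\max}(\Sigma_j^{-1}E)$.

**Lemma 4.** *There is $K=N^{O(1)}$, independent of $\rho$, with the following property. For any ellipsoid $\mathcal E$ and $\rho\le\delta/d$, one can construct in time $\mathrm{poly}(N,M,1/\rho)$ a randomized evaluator $H_{\mathcal E}\succeq0$. For each $j$ and an independent $X\sim P_j$, with probability $1-O(d^2L\delta)$ we have $H_{\mathcal E}(X)\preceq K\Sigma_j^{-1}$ and, if $X\in\mathcal E$,*
$$H_{\mathcal E}(X)\succeq\frac{\Sigma_j^{-1}}{\max\{\rho^{-2},\,K\rho^2\lambda_j(\mathcal E)\}}.$$

*Proof.* Work in coordinates where $\mathcal E$ is the unit ball, and set $H_{\mathcal E}=0$ outside it. If $\mathrm{tr}\,\Sigma_j>d/\delta^2$, Lemma 3(1) gives $X\notin\mathcal E$. So assume $\mathrm{tr}\,\Sigma_j\le d/\delta^2$.

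Let a superscript $\rho$ denote convolution with $\mathcal N(0,\rho^2I)$. Put $J=\nabla F^\rho/\bar p^\rho$, a matrix with $d$ columns. Draw $Y_i=X+\rho G_i$ for $i\in[d]$. Each has density $p_j^\rho$, and with the stated probability each lies within distance $1$ of $X$.

Since $\bar p^\rho\ge\sigma^2p_j^\rho$, Lemma 3(3), applied to every component, gives
$$\|J(Y_i)(\Sigma_j+\rho^2I)^{1/2}\|\le\sqrt2Ld/(\sigma^2\delta^2).\tag{5}$$
Markov's inequality gives $p_j^\rho(Y_i)\ge\delta\bar p^\rho(Y_i)$. Because $A^TA\succeq\sigma^2I$, the gradients of different components cannot cancel, and
$$J(Y_i)^TJ(Y_i)\succeq\sigma^2\delta^2s_is_i^T,\qquad s_i=(\Sigma_j+\rho^2I)^{-1}(Y_i-\mu_j).$$
Given $X$, the $s_i$ are independent Gaussians with covariance $\rho^2(\Sigma_j+\rho^2I)^{-2}$. By Lemma 3(2),
$$\sum_iJ(Y_i)^TJ(Y_i)\succeq(\sigma^2\delta^4/d)\,\rho^2(\Sigma_j+\rho^2I)^{-2}.\tag{6}$$

To estimate $J$, run LocalFit on $F^\rho$ with accuracy $\epsilon_1$, and take finite differences with step $\sqrt{\epsilon_1}$. The second derivatives of $F^\rho$ have $L^1$ norm at most $C/(\sigma\rho^2)$. So the resulting gradient has expected $L^1$ error at most $Cd\sqrt{\epsilon_1}/(\sigma\rho^2)$ on the ball of radius $2$. Take $\epsilon_1=(\rho/N)^{C}$. Markov's inequality and (5) then give an estimate with $\|\hat J(Y_i)-J(Y_i)\|\le1$ whenever $X\in\mathcal E$, with the stated probability.

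For $X\in\mathcal E$, define $H_{\mathcal E}(X)=(d+1)I+\sum_i\hat J(Y_i)^T\hat J(Y_i)$. Then
$$I+\tfrac12\sum_iJ(Y_i)^TJ(Y_i)\preceq H_{\mathcal E}(X)\preceq(3d+1)I+2\sum_iJ(Y_i)^TJ(Y_i).$$
The upper bound of the lemma follows from (5) and the bound on $\mathrm{tr}\,\Sigma_j$.

By (6), $H_{\mathcal E}(X)\succeq I+(4/K)\rho^2(\Sigma_j+\rho^2I)^{-2}$ for a suitable $K=N^{O(1)}$. Let $s$ be an eigenvalue of $\Sigma_j$, so that $s\ge1/\lambda_j(\mathcal E)$. The quantity $s+(4/K)s\rho^2/(s+\rho^2)^2$ is at least $\rho^2$ if $s\ge\rho^2$, and at least $s/(K\rho^2)$ otherwise. This proves the lower bound. ∎

#### 8.5.2 Proof of Proposition 3

Set $K_1=2NKd/\delta$ and $K_2=2d^2/\delta^4$. By Chebyshev's inequality, with probability at least $1-\epsilon/4$ every batch of $N$ points contains at least $d$ points from each component. Condition on the component labels. In each round, designate one center from each $P_j$. The events used below fail with total probability $O(N^5\delta)\le\epsilon/4$.

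Fix $j$ and write $|v|_j^2=v^T\Sigma_j^{-1}v$. For independent $X\sim P_j$ and $X'\sim P_k$, put $D_k=\mathbb E|X'-X|_j^2$. Let $x$ be the designated center. By Lemma 3(1), $|x-\mu_j|_j^2\le d/\delta$, and every further point $X'$ from $P_k$ satisfies
$$\delta^2D_k/d\le|X'-x|_j^2\le D_k/\delta.\tag{7}$$

Since $D_j=2d$ and $H(x)\preceq NK\Sigma_j^{-1}$, all points from $P_j$ are kept. Lemma 3(2) gives $E\succeq(2d/\delta^2)\Sigma_j$. As $\mathbb E_{X\sim P_j}|X-x|_j^2\le2d/\delta$, the new ellipsoid has $P_j(\mathcal E)\ge1-\delta$.

Let $D$ be the largest $D_k$ among the components that contribute a kept point. By (7),
$$\lambda_j(\mathcal E)\le K_2ND/\delta.\tag{8}$$
In the next round, the designated center lies in $\mathcal E$ with probability at least $1-\delta$. Apply the lower bound of Lemma 4 to the points kept in that round. Together with (7) and (8), it shows that the next value $D'$ satisfies
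$$D'\le(dK_1/\delta^2)\max\{\rho^{-2},K\rho^2\lambda_j(\mathcal E)\}\le K_3\max\{\rho^{-2},\rho^2D\}.$$
Here $K_3=N^{O(1)}$ does not depend on $\rho$.

Choose $\rho^2=1/(2K_3)$. Then $D'\le\max\{2K_3^2,D/2\}$. But $D$ takes values in the fixed set $\{D_1,\dots,D_L\}$, so it can halve at most $L-1$ times in succession. After $L+1$ rounds we therefore have $D\le2K_3^2$, however large its initial value was. Inequality (8) completes the proof. ∎

### 8.6 Proof of Theorem 1

Take the list from Proposition 3, with $E_j\preceq K_4\Sigma_j$ and $K_4=N^{O(1)}$. Put $s=\delta/\sqrt{K_4}$.

For each $\mathcal E$ in the list, work in coordinates where it is the unit ball. For every $\mathcal E'$ in the list, delete from $\mathcal E$ the slab of half-width $s$ that is centered at the center of $\mathcal E'$ and perpendicular to a shortest axis of $\mathcal E'$. Call the remaining set $\mathcal E^-$.

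These sets cover almost all of the mass. In the coordinates of $\mathcal E_j$ we have $\Sigma_j\succeq I/K_4$, so each slab has $P_j$-probability at most $\delta$. Thus $P_j(\mathcal E_j^-)\ge1-(N+1)\delta$.

Next, a little smoothing changes $F$ very little on each $\mathcal E^-$. Fix $\mathcal E$ and $j$, work in the coordinates of $\mathcal E$, and let $\rho=N^{-C}$ be sufficiently small.

- If $\Sigma_j\succeq(s^2/(4K_4))I$, Pinsker's inequality gives $\|p_j^\rho-p_j\|_1\le\delta$.
- Otherwise $\mathcal E_j$ has a semi-axis of length at most $s/2$, so it lies in the middle half of a deleted slab. Both $p_j$ and $p_j^\rho$ then give $\mathcal E^-$ mass at most $2\delta$.

By (1), $\int_{\mathcal E^-}\|F^\rho-F\|\le C\delta/\sigma$.

Run LocalFit with accuracy $\delta$ on $F^\rho$ for each ellipsoid. Answer all the queries in a single application of Lemma 2, so that one matrix $A$ serves for every run. Define $\hat F(x)$ from the first $\mathcal E^-$ containing $x$, transformed back as a density, and set $\hat F(x)=0$ if there is none. The expected $L^1$ error is $O(N\delta/\sigma)\le\epsilon^2/4$. Fix the evaluators' internal randomness and apply Markov's inequality.

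Finally, in model (I) we have $\tilde p_i=\sqrt M F_i$. In model (II) the document density is
$$\sum_{j,k}\Gamma_{jk}p_j(x)p_k(x')=\sum_{i\ge1}F_i(x)F_i(x').$$
Since $\int\|F\|\le\sqrt2/\sigma$, substituting $\hat F$ proves the remaining claims after a polynomial rescaling of $\epsilon$. ∎

### 8.7 Proof of Theorem 2

We use three published results.

- **Vertex search** (Gillis and Vavasis, 2014). Let $\Theta$ have $L$ columns of norm at most $R$ and least singular value $s>0$. Suppose that a finite set in their convex hull includes all the columns, and that each point is perturbed by at most $\xi\le s^3/(C\sqrt LR^2)$. The successive projection algorithm finds every column to error $C\xi R^2/s^2$ in polynomial time.
- **Robust estimation** (Diakonikolas et al., 2019). From samples of a distribution within total variation $\xi$ of an arbitrary Gaussian, one can find a Gaussian within $O(\xi\log^{3/2}(1/\xi))$ of it, with high probability, in time $\mathrm{poly}(d,1/\xi)$.
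- **Gaussian distances** (Arbas et al., 2023). The quantities $\mathrm{TV}(\mathcal N(0,I),\mathcal N(\mu,I+\Delta))$ and $\|\mu\|+\|\Delta\|_F$ agree up to absolute constant factors when either is sufficiently small.

Let $W=\mathrm{diag}(w)$, $\Theta=AW^{-1}$ and $b=F/\bar p=\Theta\eta$. By (1), the columns of $\Theta$ have norm at most $\sqrt2/\sigma$, and its least singular value is at least $\sigma$.

Apply Theorem 1 with a sufficiently small inverse polynomial error. By Markov's inequality, we can then evaluate $b$ to any prescribed inverse polynomial accuracy at polynomially many fresh points from $\bar P$. The computations below amplify these errors only polynomially.

#### 8.7.1 Condition (A1)

We may assume $\beta=(\sigma\epsilon)^C$. By Markov's inequality, $\sum_{k\ne j}p_k\le2\beta p_j$ on at least half of the $P_j$-mass of $C_j$. So a point from $\bar P$ has $\eta_j\ge1-2\beta/\sigma^2$ with probability at least $\sigma^2\alpha/2$.

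A polynomial sample of values of $b$ therefore contains a point within $C\beta/\sigma^3$ of each column of $\Theta$. Vertex search returns $\hat\Theta$ with error $O(\beta)\sigma^{-O(1)}$. Clip the coordinates of $\hat\Theta^+b$ to $[0,1]$ to obtain $\hat\eta$. Then
$$\|\hat\eta_j\bar p-w_jp_j\|_1\le O(\beta)\sigma^{-O(1)}.$$
Accept points from $\bar P$ with probability $\hat\eta_j$, and apply robust estimation to obtain $\hat P_j$. The acceptance rates estimate $w$. This gives $A=\Theta W$, and hence $\Pi$ or $\Gamma$.

#### 8.7.2 Condition (A2)

For integrable functions $f_1,\dots,f_L$, the identity $\sum_k\eta_k=1$ and the triangle inequality give
$$\Big\|\sum_kf_k\Big\|_1\ge\sum_k\Big(\|f_k\|_1-2\int(1-\eta_k)|f_k|\Big).\tag{9}$$
In particular, $(1-2c_0)\|z\|_1\le\|z^T\mathbf p\|_1\le\|z\|_1$ for all $z\in\mathbb R^L$.

**Step 1: Initialization.** The stochastic matrix $\Psi_{jk}=P_j(\eta_k)$ has diagonal entries at least $1-c_0$. Hence every row of $\Psi^{-1}-I$ has $\ell_1$ norm $O(c_0)$. Put
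$$\Omega=\bar P(bb^T)=\Theta W\Psi\Theta^T.$$
By diagonal dominance, $W\Psi\succeq W/2$. So the nonzero eigenvalues of $\Omega$ are at least $\sigma^4/2$, and we can estimate $\Omega^+$ by thresholding eigenvalues. For a point $x$, define
$$f_x(x')=b(x)^T\Omega^+b(x')\,\bar p(x')=\eta(x)^T\Psi^{-1}\mathbf p(x').$$
Then $\|f_x-\eta(x)^T\mathbf p\|_1=O(c_0)$ and $\|f_x-f_{x'}\|_1=\|\eta(x)-\eta(x')\|_1\pm O(c_0)$. Since $P_j(\|\eta-\mathbf e_j\|_1)\le2c_0$,
$$\int f_x(x')\|f_x-f_{x'}\|_1\,dx'=\sum_j\eta_j(x)\|\eta(x)-\mathbf e_j\|_1\pm O(c_0)=2\big(1-\|\eta(x)\|^2\big)\pm O(c_0).$$
These integrals are expectations of polynomially bounded functions under $\bar P$, so they can be estimated from samples.

Draw polynomially many points, and retain those for which the last integral is at most $Cc_0$. Each retained point has $\max_j\eta_j\ge1-O(c_0)$. Every component is represented, because $P_j(\eta_j\ge1-2c_0)\ge1/2$. A maximal subset with pairwise distances $\|f_x-f_{x'}\|_1\ge1$ therefore contains exactly one point for each $j$, and that point has $\|f_x-p_j\|_1=O(c_0)$.

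Sample from the normalized positive part of $f_x$ by rejection from $\bar P$. Robust estimation gives a Gaussian within $O(\sqrt{c_0})$ of $P_j$.

**Step 2: Refinement.** Suppose a known Gaussian density $g$ is within total variation $r$ of $p_j$, where $r$ is below a small absolute constant. Choose coordinates in which $g$ is standard, and write $P_j=\mathcal N(\mu,I+\Delta)$. Define
$$q^*(x)=\langle\mu,x\rangle+\tfrac12\langle\Delta,xx^T-I\rangle.$$
Below, norms of polynomials are taken in $L^2(g)$. We have $\|q^*\|^2=\|\mu\|^2+\|\Delta\|_F^2/2=O(r^2)$.

Along the family $\mathcal N(s\mu,I+s\Delta)$, $0\le s\le1$, the first two derivatives of the log density in $s$ have $L^2$ norms $O(r)$ and $O(r^2)$ under the corresponding Gaussian. Taylor's formula therefore gives
$$\|p_j-(1+q^*)g\|_1\le Cr^2.\tag{10}$$

Minimize, to additive error $r^2$, the convex function
$$\Phi(c,q)=\|c^TF-(1+q)g\|_1$$
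over vectors with $\|c\|\le1/\sigma$ and quadratics $q$ with $g$-mean zero and $\|q\|\le1$.

This takes polynomial time. Under the density $(\bar p+g)/2$, $\Phi$ is the expected absolute value of an affine function of $(c,q)$ whose coefficients have polynomially bounded second moments. By symmetrization and contraction, a polynomial sample approximates $\Phi$ uniformly. At the sampled points, Markov's inequality makes $\|\hat F-F\|/(\bar p+g)$ as small as required.

Taking $c^T$ to be row $j$ of $A^+$ and $q=q^*$ shows that the minimum is $O(r^2)$. For the computed solution, put $z=A^Tc$ and $u=z_j(1+q^*)-(1+q)$. The $g$-mean of $u$ is $z_j-1$, so $|z_j-1|\le\|u\|$. By (10),
$$\Big\|ug+\sum_{k\ne j}z_kp_k\Big\|_1\le Cr^2(1+\|u\|).$$

Gaussian hypercontractivity for quadratics gives $\|ug\|_1\ge\|u\|/9$. Cauchy–Schwarz gives $\int(1-\eta_j)|u|g\le\sqrt{c_0+r}\,\|u\|$. By (9), the left side of the last display is thus at least $\frac1{10}(\|u\|+\sum_{k\ne j}|z_k|)$. Since $q-q^*=(z_j-1)(1+q^*)-u$, we conclude that
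$$\|z-\mathbf e_j\|_1+\|q-q^*\|\le Cr^2.$$

The Gaussian whose parameters are read from $q$ is therefore within $O(r^2)\le r/2$ of $P_j$. Repeating this step $O(\log(1/(\sigma\epsilon)))$ times reaches accuracy $(\sigma\epsilon)^C$.

**Step 3: The mixing matrix.** Let $V$ have as columns the final vectors $c$, one for each $j$. Then $V^TA$ is as close to $I$ as required, and
$$\Omega V(V^T\Omega V)^{-1}=A(V^TA)^{-1}.$$
The inverted matrices are polynomially conditioned. The left side thus gives an estimate of $A$, and hence of $\Pi=\sqrt M A'$ or $\Gamma=A'^TA'$. ∎
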